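\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}
\title{Optimal dithers for $\ad_{g_1}^Ng_2$ and the cost of nested Lie brackets in two-input systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-order extremum seeking uses two inputs that excite the Lie bracket $\ad_{g_1}^Ng_2$ and no other bracket of the same or smaller length, whatever the vector fields are. We determine how small such inputs can be. Their $L^1$ norms satisfy $\|v_1\|^N\|v_2\|\ge 8^NN!/2$. For every $N$, equality holds for one staircase loop with $4N$ segments, unique up to scaling, starting point and parametrization. The sinusoids of Grushkovskaya and Eisa, at their lowest frequency, exceed this bound by exactly $4/\pi$. The least input amplitude is asymptotic to $8N/e$. We then show that linear growth fails for other brackets. A nested bracket of length $m$ in two arbitrary vector fields can be excited with amplitude $2^{o(m)}$ if and only if the two fields alternate $o(m)$ times in it. We also characterize the nested brackets that can be excited by switching polynomially many times between the two fields.
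\end{abstract}

\section{Introduction}
Consider the driftless system with two periodic inputs
\begin{equation}\label{sys}
\begin{gathered}
\dot x=g_1(x)u_1^\varepsilon(t)+g_2(x)u_2^\varepsilon(t),\quad x(0)=x^0\in\mathbb R^n,\\
u_i^\varepsilon(t)=\varepsilon^{-1+1/m}\,v_i(t/\varepsilon),
\end{gathered}
\end{equation}
where $g_1,g_2$ are smooth, $m\ge2$, $\varepsilon>0$ is small, and $v=(v_1,v_2)$ is bounded, measurable and $1$-periodic. For a suitable $v$, the state moves along a prescribed Lie bracket of length $m$. This mechanism underlies nonholonomic motion planning \cite{MS93,Liu97,GK14} and Lie bracket extremum seeking (ES) \cite{Durr13,GZE18,PE}.

Building on \cite{GK14}, Grushkovskaya and Eisa \cite{GE1} gave explicit sinusoids that excite $\ad_{g_1}^Ng_2$, $N=m-1$. For $g_1=1$ and $g_2=-J$ this bracket equals $-J^{(N)}$, which yields practical exponential convergence for flat-bottomed costs $J$ of degree $m$. Several orders are combined in \cite{GE2}. The discrete-time method of \cite{AGE} excites the same bracket by nested commutators, with $2^{m-1}$ cost-dependent stages per block. The recursive product formulas for nested commutators in \cite{CW13} also grow exponentially with the depth.

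The optimal inputs known to us concern short brackets, as in \cite{ALS19}, or Goursat systems, in which most competing brackets are absent \cite{GM15}. The short group words of \cite{ET15} cancel all brackets below a given length, but their leading term is not prescribed.

\textbf{Motivation \& contributions.} With equal coefficients in the two channels, the inputs of \cite{GE1} have amplitude about $4\pi N/e$. This is linear in $N$, although exponentially many unwanted brackets are cancelled. We ask whether these inputs are the cheapest ones, and whether other brackets of the same length are comparably cheap. As in \cite[Theorem~1]{GE1}, the inputs must work for all vector fields.

Theorem~\ref{thm1} gives the exact minimal $L^1$ cost of $\ad_{g_1}^Ng_2$ and all minimizers, for every $N$. This is an exact $\ell^1$ Carnot--Carath\'eodory distance in the free nilpotent group of rank two and arbitrary step. In ES, the minimizer has only $2m-2$ cost-dependent stages. Theorem~\ref{thm2} treats all nested brackets of two fields. It identifies those that need exponentially large inputs and those that need superpolynomially many switchings. In particular, no inputs of subexponential amplitude excite $[g_1,[g_2,[g_1,\dots]]]$.

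We use two ideas from other areas. The step sizes of our minimizer are those of Uhrig's dynamical decoupling sequence \cite{Uh07}, and the cancellation in Lemma~\ref{lem1} is a reformulation of its universality, proved by Yang and Liu \cite{YL08}. The rank of a matrix of word coefficients was used for lower bounds in noncommutative computation by Nisan \cite{Ni91}. We use an approximate version of this rank to bound the size of an input.

\section{Preliminaries}
\subsection{Notations}
\noindent
$\|f\|=\int_0^1|f(t)|\,dt$;\\
$X,Y$ -- noncommuting letters, which stand for the Lie derivatives $L_{g_1},L_{g_2}$;\\
$\ad_AB=[A,B]=AB-BA$; products are ordered from left to right;\\
for a formal series $S$ in $X,Y$: $S_j$ -- its part of degree $j$, and $\langle S,z\rangle$ -- the coefficient of the word $z$;\\
$|\cdot|_1$ -- the sum of the absolute values of the coefficients of a polynomial, or of the entries of a matrix;\\
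a \emph{run} of a word -- a maximal block of equal consecutive letters.

\subsection{Inputs that generate a Lie bracket}
The Chen series $S(s,t)$ of $v$ is defined by
\[
\partial_tS(s,t)=S(s,t)V(t),\quad S(s,s)=1,
\]
where $V=v_1X+v_2Y$. Its coefficients are the iterated integrals of $v$. Write $S=S(0,1)$. The Chen--Fliess expansion \cite{Fl81} of \eqref{sys} reads
\begin{equation}\label{CF}
x(\varepsilon)=x^0+\sum_{j=1}^m\varepsilon^{j/m}(S_j\,\mathrm{id})(x^0)+O(\varepsilon^{1+1/m}),
\end{equation}
uniformly on compact sets, for $g_1,g_2\in C^m$.

\begin{definition}
The input $v$ \emph{generates} a Lie bracket $Z$ of length $m$ if $S_1=\dots=S_{m-1}=0$ and $S_m=Z$. The \emph{cost} $\ell(Z)$ is the infimum of $\|v_1\|+\|v_2\|$ over such inputs.
\end{definition}

If $v$ generates $Z$, then $x(\varepsilon)=x^0+\varepsilon Z(x^0)+o(\varepsilon)$ for all vector fields. The converse follows by taking the truncated Chen series itself as the state.

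The series $S$ does not depend on the parametrization of the plane loop $(\xi,\eta)(t)=\int_0^tv$. Hence $\ell(Z)$ is also the least amplitude $\sup_t(|v_1(t)|+|v_2(t)|)$ needed to generate $Z$. Moving the starting point of the loop conjugates $S$, so it does not change the generated bracket.

A finite product of factors $e^{sX}$, $e^{sY}$, $s\in\mathbb R$, is the Chen series of an input that uses one channel at a time. We denote by $\nu(Z)$ the least number of factors in such a product generating $Z$.

In these terms, \cite[Theorem~1]{GE1} states that $\ad_X^NY$ is generated by $v_1=c_1\cos2\pi\kappa t$ together with $v_2=c_2\sin2\pi N\kappa t$ for odd $N$, or $v_2=c_2\cos2\pi N\kappa t$ for even $N$. Here $\kappa\in\mathbb N$ and $c_1^Nc_2=(-1)^{\lfloor N/2\rfloor}(4\pi\kappa)^NN!$. Since $\|v_i\|=2|c_i|/\pi$, these inputs satisfy
\begin{equation}\label{sincost}
\|v_1\|^N\|v_2\|=\tfrac2\pi(8\kappa)^NN!.
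\end{equation}

\subsection{Main idea}
For $\ad_X^NY$, the words $X^jY$ impose a moment problem, which Chebyshev polynomials solve. One of its extremal loops cancels all other unwanted words as well, and the words with two letters $Y$ single this loop out.

For a general bracket, we cut every word of length $m$ at a fixed position and arrange the coefficients of $S_m$ in a matrix. For an input of small cost, this matrix is very close to one of low rank. For a bracket with many alternations, it contains a large diagonal submatrix with nonzero integers on the diagonal.

\section{Cost of exciting a Lie bracket}
\subsection{The bracket $\ad_X^NY$}
For $N\ge1$, put $\theta_k=k\pi/N$, $d_k=\cos\theta_k-\cos\theta_{k-1}$, and
\[
\Gamma_N(X,Y)=\prod_{k=1}^{2N}e^{d_kX}e^{(-1)^kY},\qquad \gamma_N=\frac{4N}{2^NN!}.
\]
We call the plane loop of $\Gamma_N(aX,bY)$ a \emph{Chebyshev staircase}.

\begin{lemma}\label{lem1}
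Every word occurring in $\Gamma_N-1$ contains at least $N$ letters $X$ and at least one letter $Y$. The part of degree $N+1$ equals $\gamma_N\ad_X^NY$.
\end{lemma}
\begin{proof}
Let $A(\phi)$ be $2\pi$-periodic, equal to $X$ on $(0,\pi)$ and to $e^{-Y}Xe^Y$ on $(\pi,2\pi)$. For a phase $\psi\in\mathbb R$, consider
\[
U_\psi'(\theta)=-\sin(\theta+\psi)\,U_\psi(\theta)A(N\theta),\quad U_\psi(0)=1.
\]
Then $\Gamma_N=U_0(2\pi)$. Let $F_j(\psi)$ be the part of $U_\psi(2\pi)$ of degree $j$ in $X$. It is a $j$-fold iterated integral, so it is a trigonometric polynomial of degree at most $j$ in $\psi$.

Suppose that $1\le j<N$ and that $F_1,\dots,F_{j-1}$ vanish identically. Adding $h=2\pi/N$ to $\psi$ is the same as shifting $\theta$ by $h$ in the equation. Therefore
\[
U_{\psi+h}(2\pi)=U_\psi(h)^{-1}U_\psi(2\pi)U_\psi(h).
\]
Every word in $U_\psi(h)-1$ contains $X$, so $F_j(\psi+h)=F_j(\psi)$. As $j<N$, this forces $F_j$ to be constant.

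Now take $\psi=-\pi/(2N)$. Since $A(\pi-\phi)=A(\phi)$, the coefficient of the equation is odd about $\theta_*=\pi/(2N)$. Thus $U_\psi(\theta_*+\pi)=U_\psi(\theta_*-\pi)$, which gives $U_\psi(2\pi)=1$. Hence $F_j\equiv0$, and by induction this holds for all $1\le j<N$.

The part of $\Gamma_N$ without $Y$ equals $1$, because $\sum_kd_k=0$. The part linear in $Y$ is
\[
\sum_{k=1}^{2N}(-1)^k\exp\big((\cos\theta_k-1)\ad_X\big)Y.
\]
The sum $\sum_k(-1)^ke^{\mathrm i\mu\theta_k}$ vanishes for integers $|\mu|<N$ and equals $2N$ for $\mu=\pm N$. So the coefficient of $\ad_X^NY$ is $2^{-N}4N/N!$.
\end{proof}

\begin{theorem}\label{thm1}
Let $N\ge1$. Every input generating $\ad_X^NY$ satisfies
\begin{equation}\label{iso}
\|v_1\|^N\|v_2\|\ge\tfrac12\,8^NN!.
\end{equation}
Equality holds if and only if its loop is, up to translation, starting point and parametrization, the staircase $\Gamma_N(aX,bY)$ with $a>0$ and $\gamma_Na^Nb=1$. Moreover,
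\begin{equation}\label{dist}
\ell(\ad_X^NY)=(N+1)\left(\frac{8^NN!}{2N^N}\right)^{\frac1{N+1}},
\end{equation}
and $2N+2\le\nu(\ad_X^NY)\le4N$.
\end{theorem}
\begin{proof}
\emph{Step 1: the inequality.} We have $\langle S,X^jY\rangle=\frac1{j!}\int_0^1\xi^jv_2\,dt$. This coefficient is $0$ for $j<N$ and $1$ for $j=N$. Thus, for every monic polynomial $P$ of degree $N$,
\begin{equation}\label{mom}
\int_0^1P(\xi(t))v_2(t)\,dt=N!.
\end{equation}
Let $[c-a,c+a]$ be the range of $\xi$. Then $a>0$ by \eqref{mom}, and $\|v_1\|\ge4a$ because $\xi(1)=\xi(0)$. Take $P(\xi)=2^{1-N}a^NT_N((\xi-c)/a)$, where $T_N(\cos\theta)=\cos N\theta$. This gives
\begin{equation}\label{chain}
N!\le2^{1-N}a^N\|v_2\|\le2\cdot8^{-N}\|v_1\|^N\|v_2\|.
\end{equation}

\emph{Step 2: attainment.} By Lemma~\ref{lem1}, the staircase with $\gamma_Na^Nb=1$ generates $\ad_X^NY$. It has $\|v_1\|=4a$ and $\|v_2\|=2Nb$, so equality holds in \eqref{iso}. Minimizing $\|v_1\|+\|v_2\|$ subject to \eqref{iso} gives $\|v_1\|=N\|v_2\|$ and the value \eqref{dist}. A suitable $a$ realizes this ratio.

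The staircase has $4N$ factors. In any generating product, the factors $e^{sY}$ occur at no fewer than $N+1$ values of $\xi$; otherwise a monic $P$ vanishing at these values would contradict \eqref{mom}. A closed loop needs at least $N+1$ factors $e^{sX}$ to visit these values.

\emph{Step 3: uniqueness.} Assume equality throughout \eqref{chain}. The second equality means that $\xi$ makes one monotone descent and one monotone ascent per period. Start the loop where $\xi$ leaves its maximum. The first equality means that
\[
v_2\,T_N((\xi-c)/a)=|v_2|\quad\text{a.e.}
\]
So $\eta$ changes only while $\xi$ rests at a node $c+a\cos\theta_k$, and it changes monotonically there. The loop therefore consists of $2N$ horizontal segments, at heights $\eta_1,\dots,\eta_{2N}$, joined by vertical segments. For $k\le N$, the segments $k$ and $k'=2N+1-k$ cover the same interval $I_k$ between adjacent nodes, in opposite directions.

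For $j\le N-1$, the integral $\oint\xi^j\eta\,d\eta$ is a linear combination of coefficients of words with two letters $Y$ and length at most $N+1$. It therefore vanishes, as does $\oint\xi^jd\eta$. Integration by parts gives
\begin{equation}\label{lin}
\sum_{k=1}^N(\eta_k^h-\eta_{k'}^h)\int_{I_k}f(\xi)\,d\xi=0,\qquad h=1,2,
\end{equation}
for all polynomials $f$ of degree less than $N-1$.

Such a polynomial cannot have zero integral over every $I_k$ unless $f=0$. Hence \eqref{lin} is a system of rank $N-1$ for the $N$ numbers $\eta_k^h-\eta_{k'}^h$. The staircase shows that its solutions are the multiples of $((-1)^k)_k$. Thus
\[
\eta_k-\eta_{k'}=(-1)^k\beta,\qquad\eta_k^2-\eta_{k'}^2=(-1)^k\beta'.
\]
Here $\beta\ne0$, since $\oint\xi^{N-1}\eta\,d\xi=-(N-1)!$. Dividing, we find that $\eta_k+\eta_{k'}$ does not depend on $k$. As $k$ and $k'$ have opposite parity, the heights alternate between two values. So the loop is a Chebyshev staircase.
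\end{proof}

\begin{remark}[about relation to \cite{GE1}]
By \eqref{sincost}, the sinusoids with $\kappa=1$ exceed the bound \eqref{iso} by the factor $4/\pi$ for every $N$.

If $|v_1|+|v_2|$ is replaced by the Euclidean or the maximum norm of $v$, the least amplitude lies between $(8^NN!/2)^{1/(N+1)}$ and \eqref{dist}. By Stirling's formula, it is asymptotic to $8N/e$ in all three norms. The least value of $\max(|c_1|,|c_2|)$ for the sinusoids is asymptotic to $4\pi N/e$. Their peak amplitude can thus be reduced asymptotically by the factor $\pi/2$, and no further.
\end{remark}

We now apply Theorem~\ref{thm1} to the scalar ES system
\begin{equation}\label{es}
\dot x=u_1^\varepsilon(t)-J(x)u_2^\varepsilon(t),\qquad m=N+1.
\end{equation}

\begin{corollary}\label{cor1}
(a) Let $J\in C^m(\mathbb R)$ and, for some $\beta_1,\beta_2,\delta>0$, let
\[
\beta_1(x-x^*)^2\le J^{(N)}(x)(x-x^*)\le\beta_2(x-x^*)^2
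\]
whenever $|x-x^*|\le\delta$. Let $v$ be a staircase input from Theorem~\ref{thm1}. Then there is a $C$ such that, for all small $\varepsilon$, all $|x^0-x^*|\le\delta$ and all $t\ge0$,
\[
|x(t)-x^*|\le e^{-\beta_1t}|x^0-x^*|+C\varepsilon^{1/m}.
\]
(b) Let $v$ be any input for which \eqref{es} satisfies $x(\varepsilon)=x^0-\varepsilon J^{(N)}(x^0)+o(\varepsilon)$ for every polynomial $J$. Then \eqref{iso} holds.
\end{corollary}
\begin{proof}
(a) We argue as in \cite[Theorem~2]{GE1}. By \eqref{CF}, for small $\varepsilon$,
\[
|x(\varepsilon)-x^*|\le(1-\varepsilon\beta_1)|x^0-x^*|+C_0\varepsilon^{1+1/m}.
\]
The right-hand side is at most $\delta$, so the estimate can be iterated. The accumulated error is at most $C_0\varepsilon^{1/m}/\beta_1$, and the motion within one period is $O(\varepsilon^{1/m})$.

(b) The choice $J=0$ gives $\xi(1)=0$. Replace $J$ by $\sigma J$ and compare the terms of \eqref{CF} that are linear in $\sigma$. The term of order $\varepsilon^{(j+1)/m}$ has coefficient $-\langle S,X^jY\rangle J^{(j)}(x^0)$. This yields \eqref{mom}, and Step~1 applies.
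\end{proof}

\subsection{Arbitrary nested brackets}
Up to sign, every nonzero nested bracket of $X$ and $Y$ has the form
\[
[w]=[w_1,[w_2,\dots,[w_{m-1},w_m]\dots]]
\]
for a word $w=w_1\cdots w_m$ ending in $XY$. Decompose $w$ into runs, $w=A_1^{N_1}\cdots A_s^{N_s}Y$, and put $N_{s+1}=1$. Let $m_j$ be the number of letters to the right of the $j$th run. Let $r$ be the number of occurrences of $XY$ as consecutive letters of $w$. The number of alternations is $s\in\{2r-1,2r\}$. Define
\[
\Pi=\prod_{j=1}^s2N_j,\qquad Q=\prod_{j=1}^s(2N_j)^{m_j/m}.
\]
The inequality of arithmetic and geometric means for $N_1,\dots,N_{2r}$ gives
\begin{equation}\label{amgm}
Q\le\Pi\le(m/r)^{2r}.
\end{equation}

\begin{theorem}\label{thm2}
Let $w$ be a word of length $m$ ending in $XY$, and let $k=\max\{0,\lfloor\frac r4-\frac12\log_2(2m)\rfloor\}$. Then
\begin{align}
\frac m{2e}\,2^{k^2/m}&\le\ell([w])\le4mQ,\label{lb}\\
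\frac{\Pi^{1/10}}{2m^3}&\le\nu([w])\le3\Pi.\label{nb}
\end{align}
Consequently, along any sequence of such words with $m\to\infty$:
\begin{itemize}
\item $\ell([w])=2^{o(m)}$ if and only if $r=o(m)$;
\item $\nu([w])$ is bounded by a polynomial in $m$ if and only if $\Pi$ is.
\end{itemize}
\end{theorem}

The proof uses two lemmas. For a homogeneous polynomial $Z$ of degree $m$ and $1\le i<m$, let $H_i(Z)$ be the matrix with entries $\langle Z,pq\rangle$. Its rows are indexed by the words $p$ of length $i$, and its columns by the words $q$ of length $m-i$.

\begin{lemma}\label{lem2}
Let $L=\|v_1\|+\|v_2\|$ and $1\le i<m$.

(a) For every integer $k\ge0$, one can write $H_i(S_m)=H'+H''$ with
\[
\operatorname{rank}H'<4^k,\qquad|H''|_1\le2^{-k^2}\frac{(2L)^m}{m!}.
\]

(b) If $S$ is a product of $\nu$ factors $e^{sX}$, $e^{sY}$, then $\operatorname{rank}H_i(S_m)\le\nu m$.
\end{lemma}
\begin{proof}
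Reparametrize the path on $[0,L]$ so that $|V(t)|_1=1$. Then $|S_h(s,t)|_1\le(t-s)^h/h!$. Singling out the $(i+1)$st variable of the iterated integrals gives
\begin{equation}\label{flat}
H_i(S_m)=\int_0^LS_i(0,t)\otimes\big(V(t)S_{m-i-1}(t,L)\big)\,dt.
\end{equation}
In case (b), $S_i(0,t)$ is a polynomial of degree at most $i$ in $t$ on each of $\nu$ intervals. Its values span at most $\nu(i+1)\le\nu m$ dimensions, which proves (b).

For (a), put $t_l=2^{-k}lL$. For $t\in[t_l,t_{l+1})$ we have
\[
S_i(0,t)=\sum_{h=0}^iS_{i-h}(0,t_l)S_h(t_l,t).
\]
Let $H'$ be the contribution to \eqref{flat} of the terms with $h<k$. Its columns lie in the span of the polynomials $S_{i-h}(0,t_l)z$, where $0\le l<2^k$ and $z$ is a word of length $h<k$. There are at most $2^k(2^k-1)$ of these.

The remaining terms have total norm at most
\[
\sum_{h=k}^i\frac{t^{i-h}}{(i-h)!}\frac{(2^{-k}L)^h}{h!}\le2^{-k^2}\frac{(t+L)^i}{i!}.
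\]
Therefore
\[
|H''|_1\le2^{-k^2}\int_{-L}^L\frac{(t+L)^i}{i!}\frac{(L-t)^{m-i-1}}{(m-i-1)!}\,dt,
\]
and this integral equals $(2L)^m/m!$.
\end{proof}

\begin{lemma}\label{lem3}
(a) For some $i$, the matrix $H_i([w])$ has a diagonal submatrix of order at least $2^{r/2}/(2m)$ whose diagonal entries are nonzero integers.

(b) For some $i$, $\operatorname{rank}H_i([w])\ge(N_1\cdots N_s)^{1/6}/m^2$.
\end{lemma}
\begin{proof}
A \emph{reading} of a word $z$ deletes the letters $w_1,\dots,w_{m-1}$ in turn, each from the left or the right end of what remains of $z$, and leaves $w_m$. Expanding the commutators shows that $\langle[w],z\rangle$ is the number of readings, counted with a factor $-1$ for each deletion from the right.

Suppose that the letters of $w$ are distributed, in their order, between two words $p$ and $q$. Then $p\bar q$ has a reading, where $\bar q$ denotes $q$ reversed. We construct two families of such distributions.

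\emph{(a)} Cut $w=P_1\cdots P_g$, $g=\lceil r/2\rceil$, so that every piece ends in $XY$ and every piece except the first contains exactly two occurrences of $XY$. Take $\sigma\in\{X,Y\}^g$ with $\sigma_1=X$. Give the letters of $P_j$ that equal $\sigma_j$ to $p_\sigma$, and the others to $q_\sigma$.

Consider a reading of $p_\sigma\bar q_\tau$. We prove the following by induction on $j$: the sequences $\sigma,\tau$ agree up to index $j$, and when the last $X$ of $P_j$ has just been deleted, the two ends have lost exactly their shares of $P_1,\dots,P_j$, except for one $Y$ of $P_j$.

For $j=1$, the left end shows $X$ and the right end shows $Y$ until that moment. So all deletions are forced, and the claim holds.

Assume the claim for $j<g$. Write $P_{j+1}=Y^cX^aY^bX^{a'}Y$ with $c\ge0$ and $a,b,a'\ge1$. One end now shows its share of $P_{j+1}$. The other shows the leftover $Y$ followed by its share. Each share is $X^{a+a'}$ or $Y^{c+b+1}$. The next letters to be deleted are $Y^{c+1}X^aY$.

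\emph{Case 1: both shares are $Y^{c+b+1}$.} After $Y^{c+1}$ is deleted, both ends still show $Y$. The reading cannot continue.

\emph{Case 2: both shares are $X^{a+a'}$.} Only one $Y$ is available, so $c=0$. After $YX^a$ is deleted, both ends show $X$. Again the reading cannot continue.

\emph{Case 3: the shares differ,} that is, $\sigma_{j+1}=\tau_{j+1}$. The first $X$ must come from the end holding $X^{a+a'}$, because the other end begins with more than $c+1$ letters $Y$. This determines how many of the letters $Y^{c+1}$ each end has supplied. What remains of the two shares after $Y^{c+1}$ is $X^{a+a'}$ and $Y^{b+1}$. The ends then show different letters until the last $X$ of $P_{j+1}$ is deleted, so these deletions are forced. This proves the claim for $j+1$.

Thus $\langle[w],p_\sigma\bar q_\tau\rangle=0$ for $\sigma\ne\tau$. For $\sigma=\tau$ a reading exists. By the claim for $j=g$, all readings make the same number of deletions from the right, so the coefficient is a nonzero integer. At least $2^{g-1}/m$ of the sequences $\sigma$ give words $p_\sigma$ of a common length $i$. This proves (a).

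\emph{(b)} Among the indices $1,\dots,s$, choose the residue class modulo $6$ with the largest product of the $N_j$. Remove its element greater than $s-4$, if there is one. The resulting set $\mathcal I$ satisfies
\[
\prod_{j\in\mathcal I}N_j\ge(N_1\cdots N_s)^{1/6}/m.
\]
If $\mathcal I$ is empty, (b) follows from (a). Otherwise, all runs in $\mathcal I$ consist of the same letter $A$; call the other letter $B$.

Choose $\alpha_j\in\{1,\dots,N_j\}$ for $j\in\mathcal I$. Give every $A$ to $p_\alpha$ and every $B$ to $q_\alpha$, with two exceptions for each $j\in\mathcal I$: the last $N_j-\alpha_j$ letters of run $j$ go to $q_\alpha$, and the first letter of run $j+1$ goes to $p_\alpha$.

Consider a reading of $p_\alpha\bar q_\beta$. Suppose that, at the start of run $j\in\mathcal I$, each end has lost exactly its share of the earlier runs. This holds for the first such $j$, because all earlier deletions are forced. Read inwards, the ends then show
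\[
A^{\alpha_j}BA\quad\text{and}\quad A^{N_j-\beta_j}B^h,
\]
where $h=N_{j+1}-1+N_{j+3}+N_{j+5}>N_{j+1}$.

Run $j$ can be deleted only if $\alpha_j\ge\beta_j$. If $\alpha_j=\beta_j$, it uses up both leading powers of $A$. The first $A$ of run $j+2$ must then come from the left, since $h>N_{j+1}$. So exactly one letter of run $j+1$ came from the left. From here the ends show different letters until the next run in $\mathcal I$ starts or the reading ends. Hence our supposition holds again at the next index.

It follows that $\langle[w],p_\alpha\bar q_\beta\rangle=0$ if $\alpha$ precedes $\beta$ lexicographically. For $\alpha=\beta$, readings exist and have the same sign. The matrix of these coefficients is therefore triangular with nonzero diagonal. Restricting to the most frequent length of $p_\alpha$ loses at most a factor $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{Lower bounds.} Let $v$ generate $[w]$ with $\|v_1\|+\|v_2\|=L$. Take $i$ and the diagonal submatrix from Lemma~\ref{lem3}(a). By the choice of $k$, its order is at least $4^k$.

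Decompose $H_i([w])=H'+H''$ as in Lemma~\ref{lem2}(a). If $|H''|_1<1$, the corresponding submatrix of $H'$ is strictly diagonally dominant, hence invertible. This contradicts $\operatorname{rank}H'<4^k$. Therefore $(2L)^m\ge2^{k^2}m!$, and $m!\ge(m/e)^m$ gives the lower bound in \eqref{lb}.

For $\nu=\nu([w])$, Lemmas~\ref{lem2}(b) and \ref{lem3} give $2^{r/2}\le2\nu m^2$ and $(N_1\cdots N_s)^{1/6}\le\nu m^3$. Since $s\le2r$,
\[
\Pi\le(2\nu m^2)^4(\nu m^3)^6=16\nu^{10}m^{26}.
\]
This implies the lower bound in \eqref{nb}.

\emph{Upper bounds.} Put $\Pi_j=\prod_{l\le j}2N_l$, $\Pi_0=1$, $\mu_j=Q/\Pi_{j-1}$ and $\lambda_j=\gamma_{N_j}^{-1/N_j}$. From $2^NN!\le(N+1)^N\le eN^N$ we get $\lambda_j\le N_j$. Define
\[
G_{s+1}=e^{\mu_{s+1}Y},\qquad G_j=\Gamma_{N_j}(\lambda_j\mu_jA_j,\log G_{j+1}).
\]
Thus $G_j$ is a product of $2N_j$ exponentials of $A_j$ and $2N_j$ copies of $G_{j+1}^{\pm1}$.

By Lemma~\ref{lem1}, if the lowest term of $G_{j+1}-1$ is $Z$, then $G_j-1$ equals $\mu_j^{N_j}\ad_{A_j}^{N_j}Z$ plus terms of higher degree. The definition of $Q$ gives $\prod_{j=1}^{s+1}\mu_j^{N_j}=1$, so $G_1$ generates $[w]$.

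The product $G_1$ contains $\Pi_{j-1}$ copies of $G_j^{\pm1}$. Its cost is therefore
\[
\sum_{j=1}^s4\lambda_j\mu_j\Pi_{j-1}+\mu_{s+1}\Pi_s\le4mQ,
\]
and it has $\Pi_1+\dots+\Pi_s+\Pi_s\le3\Pi$ factors.

\emph{Consequences.} If $r=o(m)$, then \eqref{amgm} and \eqref{lb} give $\ell([w])=2^{o(m)}$. If $r\ge\delta m$ along a subsequence, with $\delta>0$, then \eqref{lb} gives $\log_2\ell([w])\ge(\delta^2/16-o(1))m$ there. The statement about $\nu$ follows from \eqref{nb}.
\end{proof}

\section{Examples}
\subsection{Flat-bottomed cost functions}
A quartic minimum requires $N=3$. The staircase $\Gamma_3(2X,Y)$ is
\[
e^{-X}e^{-Y}e^{-2X}e^{Y}e^{-X}e^{-Y}e^{X}e^{Y}e^{2X}e^{-Y}e^{X}e^{Y},
\]
which equals $1+2\ad_X^3Y$ up to terms of degree five and higher.

The table below compares the designs for several degrees $m$. Its first two rows follow from \eqref{dist} and \eqref{sincost}, with the best choice of $c_1,c_2,\kappa$. Its last two rows count the cost-dependent stages.
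\begin{center}\small
\begin{tabular}{lcccc}
\hline
$m$&4&6&8&10\\
\hline
cost, staircase&10.99&17.56&23.93&30.19\\
cost, sinusoids \cite{GE1}&11.67&18.28&24.67&30.93\\
stages, staircase&6&10&14&18\\
stages, block of \cite{AGE}&8&32&128&512\\
\hline
\end{tabular}
\end{center}

\subsection{Brackets with many alternations}
For the alternating word $w=(XY)^{m/2}$, Theorem~\ref{thm2} gives
\[
2^{(1/64-o(1))m}\le\ell([w])\le4m\,2^{(m-1)/2}.
\]
For $w=X^{m-2r}(XY)^r$ we have $\log_2Q\le2r^2/m+(2r/m)\log_2(2m)$. If $r/\sqrt m\to\infty$, then $\log_2(\ell([w])/m)$ has exact order $r^2/m$. So the order of the exponent in the lower bound \eqref{lb} cannot be improved in terms of $r$ and $m$ alone. For $r=\lfloor\sqrt m\rfloor$, the same bracket has cost $O(m)$ but needs superpolynomially many factors.

\subsection{Limitations}
The value \eqref{dist} is exact for the norm $|v_1|+|v_2|$. For the Euclidean and maximum norms we have determined only the leading asymptotics. The constants in Theorem~\ref{thm2} are not optimized, and its lower bounds are informative only for large $m$. They concern inputs that work for all vector fields, so a particular system may admit cheaper ones. Corollary~\ref{cor1} is stated for exact flows; we do not analyze the Heun discretization used in \cite{AGE}.

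\section{Conclusions \& Future Work}
For every $N$, the Chebyshev staircase is the cheapest way in $L^1$ to generate $\ad_{g_1}^Ng_2$, and the sinusoids of \cite{GE1} come within $4/\pi$ of the sharp bound \eqref{iso}. Their low cost depends on the shape of this bracket: once a nested bracket alternates at a positive fraction of its positions, every generating input is exponentially large.

The exact exponential rate for the alternating bracket remains open. It would also be useful to know whether $\nu(\ad_X^NY)=4N$ for all $N$, and whether every nested bracket with a bounded number of runs has linear cost.

\end{document}
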